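# How Many Agents Must Be Observed in Mean-Field Policy Optimization: A Sharp Answer

Claude

*Autonomous unpublished manuscript*

**Abstract.** In mean-field multi-agent reinforcement learning, the learner sees the population only through $N$ sampled agents. Li et al. (2021) bound the optimality gap of their permutation-invariant actor-critic method by $O(N^{-1/6})$. We determine the best gap that such observations allow. Suppose the optimal Q-function is a DeepSet whose first layer after pooling has spectral norm at most $L$ and Frobenius norm at most $R$. For a fixed discount factor and $T$ transitions, with $T$ above a threshold polynomial in $N$, the minimax gap has order
$$\min\Big\{\frac{L}{\sqrt N},\ \frac{R}{\sqrt{N\min\{N,\log T\}}}\Big\}.$$
The lower bound holds for all $T$, even if the Q-function of every policy is linear in the mean field. Its dependence on $N$ and $T$ already appears within the two-layer critic class of Li et al. In particular, $\Theta(1/\epsilon)$ agents are necessary and sufficient for a gap of $\epsilon$. This beats the central limit rate, but only at an exponential cost in transitions.

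## 1 Introduction

Cooperative multi-agent reinforcement learning (MARL) asks a team of agents to maximize a shared reward in an unknown environment. When the agents are interchangeable, their joint state can be replaced by the distribution of their local states. The resulting mean-field Markov decision process (MDP) does not grow with the population.

This reduction has a statistical price, because the learner sees the distribution only through a sample of agents. Li et al. (2021) study this setting with DeepSet networks (Zaheer et al., 2017). Their algorithm, MF-PPO, reaches a gap of $\epsilon$ with order $\epsilon^{-6}$ observed agents. They describe a phase transition between statistical and optimization error, but give no lower bound. We ask how many agents are needed, and how far additional transitions can replace them.

Several other guarantees contain a term for this sampling error. Wang et al. (2020) analyze fitted Q-iteration on empirical mean embeddings. Anand et al. (2025) obtain a gap of $\tilde O(N^{-1/2})$ by subsampling agents during both training and execution. Makkar et al. (2026) learn a pooled representation in mean-field games, with an $N^{-1/2}$ term that remains for unlimited data. These methods substitute the empirical distribution for the true one. We show that this substitution is not optimal during training.

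The closest sharp results concern coins. Given $T$ coins tossed $N$ times each, the distribution of their biases can be estimated in Wasserstein distance at rate $1/\sqrt{N\min\{N,\log T\}}$, provided $T$ exceeds a polynomial in $N$ (Tian et al., 2017; Vinayak et al., 2019). The lower bounds use priors with matching moments, as do Lepski et al. (1999) and Cai and Low (2011). We use the same method. Our priors are high dimensional, and they must be separated by the value of a control problem whose Q-functions are all linear.

Our upper bound borrows a Fourier construction from quantum mean estimation (Jordan, 2005; Cornelissen et al., 2022; see also Tang, 2025). Through the polynomial method of Beals et al. (2001), that work yields the case $n=N$, $W=I$ of our Proposition 3.1 up to logarithmic factors. We give a direct proof, with no quantum computation, that also controls the size of the coefficients. This control determines the dependence on $T$.

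Our main contribution is a lower bound for every adaptive learner, together with an algorithm that attains it. As $T\to\infty$, the bounds agree up to an absolute constant in $N$, $L$, $R$ and the horizon.

**Notations.** We write $\mathcal P(X)$ for the distributions on $X$, $\delta_x$ for a point mass, and $[k]=\{1,\dots,k\}$. Vector norms are Euclidean unless marked otherwise. The letters $c,C$ denote positive absolute constants that may change between lines.

## 2 Problem Setup

We use the mean-field MDP of Li et al. It has a finite local state space $\mathcal S$ and a finite action set $\mathcal A$, which in their model consists of local decision rules. Its states are pairs $(s,d)$ in a subset of $\mathcal S\times\mathcal P(\mathcal S)$, where $s$ is the state of a tagged agent. Rewards satisfy $|r(s,d,a)|\le\bar r$.

Policies $\pi_t(a\mid s,d)$ are Markov and may depend on time. Values are normalized as $V^\pi=(1-\gamma)\mathbb E\sum_t\gamma^tr_t$, and likewise for $Q^\pi$. For an initial distribution $\nu_0$, let $J(\pi)=\mathbb E_{\nu_0}V^\pi$. Telescoping the Bellman equation (Kakade and Langford, 2002) gives
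$$\mathrm{Gap}(\pi):=J(\pi^*)-J(\pi)=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi\big[V^*(s_t,d_t)-Q^*(s_t,d_t,a_t)\big].\tag{1}$$
Li et al. take $\nu_0$ to be the stationary distribution $\nu^*$ of an optimal policy.

**Definition 2.1 (Learner).** An $(N,T)$-learner interacts with the MDP for $T$ steps. At each step it observes $s$ and a fresh sample $X\sim d^{\otimes N}$, chooses an action using its past observations and private randomness, and observes the reward. It may restart from $\nu_0$ between steps. Finally it outputs a policy $\hat\pi$.

This is the observation model stated by Li et al. Their analysis also draws training actions from $\pi(\cdot\mid s,d)$ at the exact $d$, which cannot be done from $N$ agents. With that extra oracle one could compare policies by rollouts without observing any agent. Our lower bound does not cover the oracle, and our upper bound does not use it. MF-PPO falls under Definition 2.1 once its actor is fed the observed agents.

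**Definition 2.2 (DeepSet realizability).** For $0<L\le R$, an MDP belongs to $\mathcal M(L,R)$ if
$$Q^*(s,d,a)=h_{s,a}\big(W\,\mathbb E_{x\sim d}\,\phi(x)\big),$$
where $\phi:\mathcal S\to\mathbb R^p$ satisfies $\|\phi(x)\|\le1$, the matrix $W$ satisfies $\|W\|_{\mathrm{op}}\le L$ and $\|W\|_F\le R$, and every $h_{s,a}$ is 1-Lipschitz.

The width $p$ is arbitrary, and the heads $h_{s,a}$ may be deep networks. The learner knows none of $\phi$, $W$ and $h$.

## 3 Signed-Weight Policy Optimization

Our algorithm rests on the fact that $N$ agents allow us to evaluate more policies than they allow us to execute.

• **Polynomial Policies.** A *table* is a real function $\omega(a\mid s,X)$, invariant under permutations of $X\in\mathcal S^N$, such that
$$\pi_\omega(a\mid s,d)=\mathbb E_{X\sim d^{\otimes N}}\,\omega(a\mid s,X)$$
is a probability vector for every $(s,d)\in\mathcal S\times\mathcal P(\mathcal S)$. A table has at most $\Xi=|\mathcal S||\mathcal A|(N+1)^{|\mathcal S|}$ distinct entries. Nonnegative tables describe the policies that can be executed from $N$ agents. Allowing negative entries gives more accurate policies.

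**Proposition 3.1.** For every MDP in $\mathcal M(L,R)$ and integer $1\le n\le N$, there is a table with $|\omega|\le(2e)^n$ such that, at every state,
$$V^*(s,d)-\sum_a\pi_\omega(a\mid s,d)\,Q^*(s,d,a)\le C\min\Big\{\frac L{\sqrt N},\frac R{\sqrt{nN}}\Big\}.$$

• **Policy Evaluation.** We collect $n_e$ independent episodes of length $H$ with uniformly random actions. For a sequence of tables $\boldsymbol\omega=(\omega_0,\dots,\omega_{H-1})$, let $\hat J(\boldsymbol\omega)$ be the average over episodes of
$$(1-\gamma)\sum_{t<H}\gamma^tr_t\prod_{i\le t}|\mathcal A|\,\omega_i(a_i\mid s_i,X_i).\tag{2}$$
This is per-decision importance sampling (Precup et al., 2000) with signed estimates of the action probabilities. Let $J_H(\boldsymbol\omega)$ be the contribution of the first $H$ rewards to the value of $(\pi_{\omega_t})_t$.

**Proposition 3.2.** Let $B_0,\dots,B_{H-1}\ge1$ and $B=\prod_{t<H}(|\mathcal A|B_t)$. With the supremum taken over tables satisfying $|\omega_t|\le B_t$,
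$$\mathbb E\sup_{\boldsymbol\omega}|\hat J(\boldsymbol\omega)-J_H(\boldsymbol\omega)|\le C\bar rBH\sqrt{H\Xi/n_e}.$$

• **Policy Improvement.** We maximize $\hat J$. Later decisions are discounted, so we give them smaller weights and accept lower accuracy.

> **Algorithm 1.**
> 1. Set $H=\lceil\log(2+\bar rN/L)/(1-\gamma)\rceil$, $\ n=\min\{N,\lfloor(1-\gamma)(\log T)/8\rfloor\}$ and $n_t=\lceil n\gamma^t\rceil$.
> 2. Collect $\lfloor T/H\rfloor$ episodes of length $H$ with uniform actions.
> 3. Maximize $\hat J$ over the compact set of tables with $|\omega_t|\le(2e)^{n_t}$.
> 4. Output $\pi_{\omega_t}$ for $t<H$, and the uniform policy afterwards.

The algorithm shows what is statistically possible. We do not claim that it is computationally efficient.

## 4 Minimax Optimality Gap

Define
$$\varepsilon(N,x)=\frac1{1-\gamma}\min\Big\{\frac L{\sqrt N},\ \frac R{\sqrt{N\min\{N,x\}}}\Big\},\qquad\rho=\lfloor R^2/L^2\rfloor.$$

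**Theorem 4.1 (Lower bound).** Let $\gamma\in[1/2,1)$, $N\ge1$ and $T\ge4$. There are two MDPs in $\mathcal M(L,R)$, with common state and action spaces, such that every $(N,T)$-learner has
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\ge c\,\varepsilon(N,\log T)$$
on one of them. They satisfy $|\mathcal S|\le35\rho$, $\log|\mathcal A|\le4.5\rho$ and $\bar r\le L/(1-\gamma)$. In both, $Q^\pi$ is linear in $d$ for every stationary policy $\pi$. The bound holds for every common initial distribution, including $\nu^*$, which is the same for both.

**Theorem 4.2 (Upper bound).** Suppose $\log T\ge C\big(H\log(2|\mathcal A|)+|\mathcal S|\log(2N)\big)$, with $H$ as in Algorithm 1. For every MDP in $\mathcal M(L,R)$ and every $\nu_0$, Algorithm 1 has
$$\mathbb E\,\mathrm{Gap}(\hat\pi)\le C\,\varepsilon\big(N,(1-\gamma)\log T\big).$$

The threshold on $T$ is polynomial in $N$ when the other parameters are fixed. Theorem 4.1 extends to larger spaces by adding unused states and duplicate actions. Above the threshold, the theorems therefore match for each fixed $\gamma\ge1/2$. As $T\to\infty$ they also match in $\gamma$, and the minimax gap has order
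$$\frac1{1-\gamma}\min\Big\{\frac L{\sqrt N},\frac RN\Big\}.$$

There are two phase transitions. The rate $N^{-1/2}$ cannot be improved until both $N$ and $\log T$ exceed $R^2/L^2$. Beyond that point, more transitions help until $\log T$ reaches order $N$.

Now fix all parameters except $N$, $T$ and a small target gap $\epsilon$. With fewer than order $1/\epsilon$ agents, no number of transitions suffices. For $1/\epsilon\lesssim N\lesssim\epsilon^{-2}/\log(1/\epsilon)$, the number required is $\exp\big(\Theta(1/(N\epsilon^2))\big)$.

***Proof Sketch.*** Although each $Q^\pi$ is linear, the optimal value $\max_aQ^*$ is not. The hard MDP asks which of two random populations has the larger expected optimal value.

For $\xi\in[-1,1]^k$ and $\mathcal A\subseteq\{\pm1\}^k$, define
$$d_\xi(j,\sigma)=\frac{1+\sigma\xi_j}{2k}\quad\text{on }[k]\times\{\pm1\},\qquad\Psi(\xi)=\max_{a\in\mathcal A}\frac{\langle a,\xi\rangle}k.$$

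**Lemma 4.3 (Two populations).** Let $1\le q\le n\le M$ be integers and $k=16q$. There is a set $\mathcal A=-\mathcal A$ with $\log|\mathcal A|\le4.5q$, having two elements if $q=1$, and there are distributions $\mu_0,\mu_1$ on $[-1,1]^k$, such that:

1. $\Delta:=\mathbb E_{\mu_1}\Psi-\mathbb E_{\mu_0}\Psi\ge cq/\sqrt{nM}$.
2. The laws $\int d_\xi^{\otimes M}\mu_i(\mathrm d\xi)$, $i=0,1$, are within total variation distance $2^{-n}$. They are equal if $n=M$.

For $\theta\in\{\pm1\}$ and $\kappa>0$, define an MDP $\mathsf M_\theta$ with action set $\mathcal A$ and local states $\{\circ,\mathrm{win},\mathrm{lose}\}\cup([k]\times\{\pm1\})$. All agents play the same action. The system repeats three stages.

1. All agents are at $\circ$. Common noise $\xi$ is drawn from $\mu_1$ if the first coordinate of the action equals $\theta$, and from $\mu_0$ otherwise. Each agent, including the tagged one, moves independently according to $d_\xi$.
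2. A fresh agent $(j,\sigma)\sim d_\xi$ is inspected. Everyone moves to $\mathrm{win}$ if the current action has $a_j=\sigma$, and to $\mathrm{lose}$ otherwise.
3. The reward is $\kappa$ at $\mathrm{win}$ and $-\kappa$ at $\mathrm{lose}$. Everyone returns to $\circ$.

All other rewards are zero, and the dynamics are permutation invariant. Put $\phi(j,\sigma)=\sigma e_j\in\mathbb R^k$, and $\phi=0$ on the other three states.

**Lemma 4.4 (Hard instance).** Let $M=N+2$ and $\gamma\ge1/2$. Suppose $n=M$ or $2^n\ge2T$. For each $\theta$ and stationary $\pi$,
$$Q^\pi(s,d,a)=b^\pi(s,a)+\gamma(1-\gamma)\kappa\,\langle a,\mathbb E_d\phi\rangle,\qquad|b^\pi|\le\kappa.\tag{3}$$
For any common $\nu_0$, every $(N,T)$-learner has expected gap at least $c\kappa q/\sqrt{nN}$ on one of $\mathsf M_{\pm1}$.

Theorem 4.1 follows by taking $n$ of order $\min\{N,\log T\}$ and $q=\min\{\rho,n\}$.

For the upper bound, we split the agents into $n$ blocks of size $m\approx N/n$. One block estimates $W\mathbb E_d\phi$ to accuracy $R/\sqrt m$. We construct a probability distribution, polynomial of degree $n$ in the law of a block, that is concentrated within $R/(n\sqrt m)$ of this vector. Acting greedily on a draw from it gives Proposition 3.1. Proposition 3.2 then allows $n$ to be of order $\log T$. Complete proofs are in the appendix.

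## 5 Consequences for Specific Critics

Li et al. assume that $Q^\pi(s,d,a)=\mathbb E_{x\sim d}f_\beta(s,x,a)$, where
$$f_\beta(y)=p^{-1/2}\sum_{j\le p}v_j\mathbf 1\{\beta_{0,j}^\top y>0\}\,\beta_j^\top y,\qquad\|\beta-\beta_0\|\le R_0.\tag{4}$$
Here the $v_j$ are random signs and $\beta_{0,j}\sim\mathcal N(0,I/\dim y)$. The lower bound holds under this assumption.

**Corollary 5.1 (Two-layer critics).** Let $|\mathcal S|=35$ and $|\mathcal A|=2$. Encode the triples $(s,x,a)$ as nonzero, pairwise nonparallel vectors in the unit ball. There are $R_0,p_0$, depending only on the encoding, such that for each $p\ge p_0$ the following holds with probability at least $0.99$ over the initialization. For all $\gamma\in[1/2,1)$, $N\ge1$ and $T\ge4$, there are two MDPs with $|r|\le1$ in which the Q-function of every stationary policy has the form (4), and on one of which any given $(N,T)$-learner has
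$$\mathbb E\,\mathrm{Gap}(\hat\pi)\ge\frac{c}{\sqrt{N\min\{N,\log T\}}}.$$

Li et al. also impose an anti-concentration condition on $z^\top y$ in order to linearize their network. We omit it because it cannot hold on finite spaces: take $z$ orthogonal to an input of positive probability.

On fixed spaces, Theorem 4.2 matches the rate of Corollary 5.1, using one-hot features. In the wide-network limit, the dependence on the spaces can be removed at the cost of one logarithm. Let $\mathcal H$ be the reproducing kernel Hilbert space of the limiting kernel $\langle y,y'\rangle\,\mathbb P(z^\top y>0,z^\top y'>0)$, where $z$ is standard Gaussian.

**Corollary 5.2 (Wide critics).** Encode each of $s,x,a$ by a vector of squared norm $1/3$. If $Q^*=\mathbb E_{x\sim d}f(s,x,a)$ with $\|f\|_{\mathcal H}\le R_0$, then an expected gap of $CR_0\log(2N)/((1-\gamma)N)$ is attainable for all large $T$.

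Without any network structure, the answer is the square of the usual sampling error $\sqrt{|\mathcal S|/N}$.

**Corollary 5.3 (Lipschitz critics).** Let $35\le|\mathcal S|\le N$ and $\gamma\ge1/2$. Consider MDPs whose $Q^*$ is $\Lambda$-Lipschitz in $d$ for the $\ell_1$ norm. As $T\to\infty$, the minimax gap, in the worst case over finite action sets and reward bounds, has order $\Lambda|\mathcal S|/((1-\gamma)N)$.

## 6 Conclusion

Observing finitely many agents imposes an error that no amount of interaction removes, even when all Q-functions are linear. For DeepSet critics this error has order $\min\{L/\sqrt N,R/N\}/(1-\gamma)$, and reaching the faster rate takes exponentially many transitions. At finite $T$, our bounds differ by a factor of at most $C(1-\gamma)^{-1/2}$. Closing this difference, and lowering the threshold on $T$ in Theorem 4.2, remain open.

## References

- Anand, E., Karmarkar, I. and Qu, G. (2025). Mean-field sampling for cooperative multi-agent reinforcement learning. *NeurIPS*. arXiv:2412.00661.
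- Beals, R., Buhrman, H., Cleve, R., Mosca, M. and de Wolf, R. (2001). Quantum lower bounds by polynomials. *J. ACM* 48.
- Cai, T. and Low, M. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.* 39.
- Cornelissen, A., Hamoudi, Y. and Jerbi, S. (2022). Near-optimal quantum algorithms for multivariate mean estimation. *STOC*. arXiv:2111.09787.
- DeVore, R. and Lorentz, G. (1993). *Constructive Approximation*. Springer.
- Du, S., Zhai, X., Póczos, B. and Singh, A. (2019). Gradient descent provably optimizes over-parameterized neural networks. *ICLR*.
- Heinrich, S. (2002). Quantum summation with an application to integration. *J. Complexity* 18.
- Jordan, S. (2005). Fast quantum algorithm for numerical gradient estimation. *Phys. Rev. Lett.* 95.
- Kakade, S. and Langford, J. (2002). Approximately optimal approximate reinforcement learning. *ICML*.
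- Kimmel, S., Low, G. H. and Yoder, T. (2015). Robust calibration of a universal single-qubit gate set via robust phase estimation. *Phys. Rev. A* 92.
- Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* 35.
- Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields* 113.
- Li, Y., Wang, L., Yang, J., Wang, E., Wang, Z., Zhao, T. and Zha, H. (2021). Permutation invariant policy optimization for mean-field multi-agent reinforcement learning: A principled approach. arXiv:2105.08268.
- Makkar, A., Unger, B., Kwon, J., Laurière, M., Vinitsky, E. and Efroni, Y. (2026). Towards scaling reinforcement learning to massive populations: Learning mean-field representations. arXiv:2609.02928.
- Nemirovski, A. and Yudin, D. (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley.
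- Precup, D., Sutton, R. and Singh, S. (2000). Eligibility traces for off-policy policy evaluation. *ICML*.
- Tang, L. (2025). More-efficient quantum multivariate mean value estimator from generalized Grover operator. arXiv:2504.06940.
- Tian, K., Kong, W. and Valiant, G. (2017). Learning populations of parameters. *NeurIPS*. arXiv:1709.02707.
- Vinayak, R. K., Kong, W., Valiant, G. and Kakade, S. (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*. arXiv:1902.04553.
- Wang, L., Yang, Z. and Wang, Z. (2020). Breaking the curse of many agents: Provable mean embedding Q-iteration for mean-field reinforcement learning. *ICML*. arXiv:2006.11917.
- Zaheer, M., Kottur, S., Ravanbakhsh, S., Póczos, B., Salakhutdinov, R. and Smola, A. (2017). Deep sets. *NeurIPS*.

# Supplementary Material

## A Proofs in Section 3

**Lemma A.1.** For $l\ge1$ and $b,\eta\in(0,1]$, there is a complex polynomial $P$ of degree at most $Cl\sqrt b/\eta$ such that $|P|\le1$ on $[0,1]$ and $|P(y)-e^{\mathrm ily}|\le\eta$ on $[0,b]$.

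*Proof.* We use Jackson's theorem (DeVore and Lorentz, 1993, Chapter 7). For each integer $k\ge0$, there is an even, nonnegative trigonometric polynomial $\mathcal J_k$ of degree at most $k$ and integral one, such that $\|f-f*\mathcal J_k\|_\infty\le C_0\mathrm{Lip}(f)/(k+1)$ for all $2\pi$-periodic Lipschitz $f$.

Apply this with $k=\lfloor2C_0l\sqrt b/\eta\rfloor$ to $f(\vartheta)=\exp(\mathrm il\min\{\sin^2\vartheta,b\})$, which is $2l\sqrt b$-Lipschitz. The convolution is within $\eta$ of $f$ and has modulus at most one. It is even and $\pi$-periodic, so it is a polynomial in $\sin^2\vartheta$ of degree at most $k/2$. ∎

In the next two lemmas, assume $\|W\|_F\le1$ and write $z_d=W\mathbb E_d\phi$. Fix $m\ge1$. For a block $Y\in\mathcal S^m$, let $\bar\phi(Y)$ be the average of $\phi$ over its entries.

A *kernel of degree $n$* is a family of probability measures $K_D$, indexed by all $D\in\mathcal P(\mathcal S^m)$, that is a polynomial in $D$ of degree at most $n$ with finite signed measures as coefficients. If we draw independently from several kernels and apply a fixed measurable map, we obtain a kernel, and the degrees add.

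**Lemma A.2.** For each $l\ge1$ there is a kernel of degree $Cl$ such that, for every $d$,
$$K_{d^{\otimes m}}\big\{z:\|z-z_d\|<5/(l\sqrt m)\big\}\ge0.9.$$

*Proof.* We approximate a plane wave whose frequency is the unknown mean, and then take its Fourier transform. The slicing in Step 2 is modeled on Heinrich (2002).

*Step 1: a tail bound.* Given a block $Y_0$, put $\Phi(Y)=\sqrt m\,(\bar\phi(Y)-\bar\phi(Y_0))$. Let $u\sim\mathcal N(0,I_p)$, and let $g$ be the square root of its density.

If $Y,Y_0\sim d^{\otimes m}$ are independent, then $\Phi=m^{-1/2}\sum_iv_i$, where the $v_i$ are i.i.d., symmetric and of norm at most 2. By $\cosh x\le e^{x^2/2}$ and convexity,
$$\mathbb Ee^{\langle u,\Phi\rangle/4}=\mathbb E\prod_i\cosh\frac{\langle u,v_i\rangle}{4\sqrt m}\le\mathbb Ee^{\langle u,v_1\rangle^2/32}\le(3/4)^{-1/2}<2.$$
Hence $\mathbb P(\pm\langle u,\Phi\rangle>j)\le2e^{-j/4}$.

*Step 2: a polynomial plane wave.* For arbitrary $D$ and integers $j\ge0$, define
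$$y_j^\pm=\mathbb E_{Y\sim D}\min\big\{1,(\pm\langle u,\Phi(Y)\rangle-j)_+\big\}\in[0,1].$$
For fixed $(u,Y_0)$ these are linear in $D$, and $\sum_j(y_j^+-y_j^-)=\langle u,\mathbb E_D\Phi\rangle$.

Set $\delta=1/200$, $\eta_j=\delta/(j+1)^2$ and $b_j=\min\{1,2e^{-j/4}/\eta_j^2\}$. Take $P_j$ from Lemma A.1 with parameters $(l,b_j,\eta_j)$. When $lb_j\le\eta_j$, which holds for all large $j$, take $P_j=1$. Define
$$F=\prod_jP_j(y_j^+)\,\overline{P_j(y_j^-)},\qquad F^*=e^{\mathrm il\langle u,\mathbb E_D\Phi\rangle}.$$
Then $|F|\le1$ for every $D$. Its degree in $D$ is at most $Cl\sum_je^{-j/8}(j+1)^4\le Cl$.

Now let $D=d^{\otimes m}$ and $Y_0\sim D$. Step 1 gives $\mathbb E_{u,Y_0}y_j^\pm\le2e^{-j/4}$, so $\mathbb P(y_j^\pm>b_j)\le\eta_j^2$. Outside an event of probability $2\sum_j\eta_j^2\le2.2\delta^2$, we have $|F-F^*|\le2\sum_j\eta_j\le4\delta$. Therefore
$$\mathbb E_{u,Y_0}|F-F^*|^2\le16\delta^2+8.8\delta^2\le25\delta^2.\tag{5}$$

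*Step 3: the kernel.* Draw $Y_0\sim D$. Let $\widehat{gF}$ be the unitary Fourier transform of $gF$ in $u$. By Plancherel's theorem, $|\widehat{gF}|^2$ has integral at most one. Draw $\zeta$ from this density, placing the missing mass at zero, and output
$$z=W\big(\bar\phi(Y_0)+\zeta/(l\sqrt m)\big).$$
The coefficients of $F$ are bounded functions of $u$, so those of $\widehat{gF}$ lie in $L^2$. This procedure thus defines a kernel of degree at most $1+2\deg F\le Cl$.

Let $D=d^{\otimes m}$. If $F$ were replaced by $F^*$, then $\zeta$ would have law $\mathcal N(l\,\mathbb E_D\Phi,I/4)$ given $Y_0$. We would have $\mathbb E\|z-z_d\|^2=\|W\|_F^2/(4l^2m)$, so the event in the lemma would have probability at least $0.99$. By (5), Plancherel's theorem and the triangle inequality in $L^2$ of $(Y_0,\zeta)$, its actual probability is at least $(\sqrt{0.99}-5\delta)^2>0.9$. ∎

**Lemma A.3.** For each integer $n\ge1$ there is a kernel of degree $n$ such that, for every $d$,
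$$\int\|z-z_d\|\,K_{d^{\otimes m}}(\mathrm dz)\le\frac C{n\sqrt m}.$$

*Proof.* We combine majority selection (Nemirovski and Yudin, 1983) with the rule of Lepski (1990). Coarser scales receive more repetitions, as in Kimmel et al. (2015).

Fix $I\ge0$, and put $r_i=5\cdot2^{i-I}/\sqrt m$ for $0\le i\le I$. At level $i$, make $10(i+1)$ independent draws. For $i<I$, use Lemma A.2 with $l=2^{I-i}$. For $i=I$, use $W\bar\phi(Y)$ with $Y\sim D$. The total degree is at most $C_12^I$ for an absolute constant $C_1$.

A point *passes* level $i$ if more than half of that level's draws are at distance less than $r_i$ from it. Let $\iota(z)$ be the least $i\in\{0,\dots,I+1\}$ such that $z$ passes all levels from $i$ to $I$. Output a minimizer $\hat z$ of $\iota$. If the minimum is $I+1$, choose the first draw of level $I$. Otherwise the minimizers form an open set, and we choose its first rational point in a fixed enumeration.

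Let $D=d^{\otimes m}$. Draws at level $I$ have mean squared error at most $1/m$. Thus at every level $i$, each draw is at distance less than $r_i$ from $z_d$ with probability at least $0.9$. By Hoeffding's inequality, $z_d$ fails level $i$ with probability at most $e^{-3.2(i+1)}\le16^{-(i+1)}$. Hence $\mathbb P(\iota(z_d)=i)\le16^{-i}$.

If $\iota(z_d)=i\le I$, then $\hat z$ and $z_d$ both pass level $i$. They are close to a common draw, so $\|\hat z-z_d\|\le2r_i$. Otherwise $\|\hat z-z_d\|\le r_I+Z$, where $Z$ is the largest error at level $I$ and $\mathbb EZ^2\le10(I+1)/m$. By Cauchy–Schwarz,
$$\mathbb E\|\hat z-z_d\|\le\sum_{i\le I}\frac{2r_i}{16^i}+\frac{r_I}{16^{I+1}}+\frac{\sqrt{10(I+1)/m}}{4^{I+1}}\le\frac{C}{2^I\sqrt m}.$$
Take the largest $I$ with $C_12^I\le n$. If there is none, then $n<C_1$, and the single draw $W\bar\phi(Y)$ suffices. ∎

**Proof of Proposition 3.1.** Let $a_s(z)$ be the first maximizer of $a\mapsto h_{s,a}(z)$. Since the heads are 1-Lipschitz,
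$$V^*(s,d)-Q^*(s,d,a_s(z))\le2\|z-z_d\|.\tag{6}$$
Taking $z=W\bar\phi(X)$ gives a $\{0,1\}$-valued table with expected loss at most $2L/\sqrt N$.

For the second bound, take $m=\lfloor N/n\rfloor\ge N/(2n)$. Apply Lemma A.3 to $W/R$ and multiply its output by $R$. Put $G_{s,a}(D)=K_D\{z:a_s(z)=a\}$. By (6), the policy $G_{s,a}(d^{\otimes m})$ has expected loss at most $CR/\sqrt{nN}$.

The polynomial $G=G_{s,a}$ has degree at most $n$ and takes values in $[0,1]$ on all of $\mathcal P(\mathcal S^m)$. Make it homogeneous of degree $n$ using $\sum_YD(Y)=1$. The polarization identity gives $G(D)=\mathbb E\,\omega(Y_1,\dots,Y_n)$ for independent $Y_i\sim D$, where
$$\omega(Y_1,\dots,Y_n)=\frac1{n!}\sum_{\emptyset\ne U\subseteq[n]}(-1)^{n-|U|}|U|^n\,G\Big(\frac1{|U|}\sum_{i\in U}\delta_{Y_i}\Big).$$
Thus $|\omega|\le2^nn^n/n!\le(2e)^n$. Form the blocks from $X$ and average over permutations of $X$ to obtain a table. Use the better of the two tables. ∎

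**Proof of Proposition 3.2.** The training actions do not depend on the samples. Given all states and actions of an episode, the $X_i$ are therefore independent with laws $d_i^{\otimes N}$. Taking this conditional expectation in (2) replaces each $\omega_i$ by $\pi_{\omega_i}$. The result is the usual importance sampling estimate, whose mean is $J_H$.

The normalized entries of $\omega_t/B_t$ form a vector in $[-1,1]^{H\Xi}$. Expression (2) is bounded by $\bar rB$ and is $\bar rBH$-Lipschitz in this vector for the maximum norm. For $\eta\le1$, the logarithm of the covering number of the cube at scale $\eta$ is at most $H\Xi\log(3/\eta)$. Symmetrization and Dudley's entropy integral give the claim. ∎

## B Proofs in Section 4

The priors in Lemma 4.3 come from a product of two signed measures. A measure on directions cancels the moments of degree at most $q$. A measure on radii cancels the remaining moments up to degree $n$.

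**Lemma B.1 (Directions).** Let $k=16q$, and let $\mathsf U$ be uniform on $\{\pm1\}^k$. There is a set $\mathcal A=-\mathcal A\subseteq\{\pm1\}^k$ with $\log|\mathcal A|\le4.5q$, and a distribution $\mathsf P$ on $\mathcal A$, such that $\mathsf P$ and $\mathsf U$ agree on polynomials of degree at most $q$. Moreover, $\mathbb E_{\mathsf P}\Psi-\mathbb E_{\mathsf U}\Psi\ge1/4$. For $q=1$ we may take $|\mathcal A|=2$.

*Proof.* Apply Carathéodory's theorem to the vector of nonconstant multilinear monomials of degree at most $q$. It gives a distribution $\mathsf P$ with the required moments on at most $\sum_{j\le q}\binom kj\le(16e)^q$ points. Let $\mathcal A$ consist of these points and their negatives, so that $\log|\mathcal A|\le q\log(32e)\le4.5q$. For $q=1$, use the uniform distribution on $\pm(1,\dots,1)$.

We have $\Psi=1$ on $\mathcal A$. The sub-Gaussian maximal inequality gives $\mathbb E_{\mathsf U}\Psi\le\sqrt{2\log|\mathcal A|/k}\le3/4$. ∎

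**Lemma B.2 (Radii).** Let $1\le q\le n$ and $\tau_0=q/(4en)$. There is a signed measure $\lambda$ on $[-1,1]$, of total variation norm $\|\lambda\|\le3/2$, such that
$$\int\tau^j\,\mathrm d\lambda=0\quad(q<j\le n),\qquad\int|\tau|\,\mathrm d\lambda\ge\tau_0/2.$$

*Proof.* Let $\mathcal V=\mathrm{span}\{\tau^j:q<j\le n\}$. We claim that if $P\in\mathcal V$ and $|P(\tau)|\le|\tau|+\tau_0$ on $[-1,1]$, then $|P(\tau_0)|\le\tau_0/2$.

The polynomial $G=P/\tau$ vanishes to order at least $q$ at zero. It satisfies $|G|\le2$ on $\tau_0\le|\tau|\le1$. Let $\|G\|$ be its maximum modulus on $[-1,1]$. Bernstein's growth inequality gives, for complex $z$,
$$|G(z)|\le\|G\|\big(|z|+\sqrt{1+|z|^2}\big)^n\le\|G\|e^{n|z|}.$$
Apply the maximum principle to $G(z)/z^q$ on the disc of radius $q/n$. For $|\tau|\le\tau_0$ it yields
$$|G(\tau)|\le(en|\tau|/q)^q\|G\|\le\|G\|/4.$$
Hence $\|G\|\le2$ and $|G(\tau_0)|\le1/2$, which proves the claim.

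The functional $P/(|\tau|+\tau_0)\mapsto P(\tau_0)$ therefore has norm at most $\tau_0/2$ on a subspace of $C[-1,1]$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu$ with
$$P(\tau_0)=\int P\,\mathrm d\nu\quad(P\in\mathcal V),\qquad\int(|\tau|+\tau_0)\,\mathrm d|\nu|\le\tau_0/2.$$
Take $\lambda=\delta_{\tau_0}-\nu$. ∎

**Proof of Lemma 4.3.** Put $b=\sqrt{n/(4eM)}\le1$, and let $\lambda=\lambda^+-\lambda^-$ be the Jordan decomposition. Let $\Gamma_1$ and $\Gamma_0$ be the images under $(v,\tau)\mapsto b\tau v$ of
$$\mathsf P\otimes\lambda^++\mathsf U\otimes\lambda^-\qquad\text{and}\qquad\mathsf P\otimes\lambda^-+\mathsf U\otimes\lambda^+.$$
Both have mass $\|\lambda\|$. Hence $\mu_i=\frac23\Gamma_i+(1-\frac23\|\lambda\|)\delta_0$ is a probability measure on $[-b,b]^k$. The difference $\mu_1-\mu_0$ is the image of $\frac23(\mathsf P-\mathsf U)\otimes\lambda$.

For a monomial $\xi^\alpha$ of degree $j\le n$,
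$$\int\xi^\alpha\,\mathrm d(\mu_1-\mu_0)=\tfrac23b^j\int v^\alpha\,\mathrm d(\mathsf P-\mathsf U)\int\tau^j\,\mathrm d\lambda=0.$$
Since $\mathcal A=-\mathcal A$, we have $\Psi(b\tau v)=b|\tau|\Psi(v)$. Therefore $\Delta\ge\frac23\cdot b\cdot\frac14\cdot\frac{\tau_0}2=cq/\sqrt{nM}$, which is part 1.

For part 2, the density of $d_\xi^{\otimes M}$ with respect to the uniform law $d_0^{\otimes M}$ is
$$\prod_{i\le M}(1+\sigma_i\xi_{j_i})=\sum_{U\subseteq[M]}\prod_{i\in U}\sigma_i\xi_{j_i}.$$
The terms with $|U|\le n$ have equal averages under $\mu_0$ and $\mu_1$. If $n=M$, there are no other terms. In general, for fixed $\xi$ the terms are orthogonal in $L^2(d_0^{\otimes M})$. The sum of those with $|U|>n$ has squared norm at most
$$\sum_{j>n}\binom Mjb^{2j}\le\sum_{j>n}\Big(\frac n{4j}\Big)^j\le4^{-n}.$$
The two mixture densities thus differ by at most $2\cdot2^{-n}$ in $L^1$. ∎

**Proof of Lemma 4.4.** In stage 2, the probability of winning minus the probability of losing is $\langle a,\xi\rangle/k=\langle a,\mathbb E_{d_\xi}\phi\rangle$. Hence
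$$Q^\pi(s,d_\xi,a)=\gamma(1-\gamma)\kappa\langle a,\mathbb E_{d_\xi}\phi\rangle+\gamma^2V^\pi(\circ,\delta_\circ).$$
In the other stages, $s$ determines the state, $\mathbb E_d\phi=0$ and $|Q^\pi|\le\kappa$. This proves (3).

It follows that a stage 1 action whose first coordinate differs from $\theta$ has $V^*-Q^*=\gamma^2(1-\gamma)\kappa\Delta$. From any initial state, stage 1 occurs at times $t_0,t_0+3,\dots$, with $t_0\le2$. At these times a Markov policy has the same action distribution in both MDPs, and each action is wrong for exactly one $\theta$. By (1), every policy satisfies
$$\mathrm{Gap}_{+1}(\pi)+\mathrm{Gap}_{-1}(\pi)\ge\frac{\gamma^4(1-\gamma)}{1-\gamma^3}\kappa\Delta\ge\frac{\kappa\Delta}{48}.\tag{7}$$

Couple the learner's runs on the two MDPs, using the same private randomness and the same restart states. Within a cycle, its observations depend on $\xi$ only through $N+2$ independent draws from $d_\xi$: the tagged agent, the $N$ observed agents and the inspected agent. Each time the runs leave stage 1, Lemma 4.3 lets us couple these draws with failure probability at most $2^{-n}$, or zero if $n=M$. There are at most $T$ such times.

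The two runs therefore output the same policy with probability at least $1/2$. By (7), their expected gaps sum to at least $\kappa\Delta/96$. Part 1 of Lemma 4.3 completes the proof. ∎

**Proof of Theorem 4.1.** Take
$$n=\min\{N+2,\lceil\log_2(2T)\rceil\},\qquad q=\min\{\rho,n\},\qquad\kappa=\frac L{16(1-\gamma)\sqrt q}.$$
Equation (3) has the form in Definition 2.2, with $W=\gamma(1-\gamma)\kappa\sqrt k\,I_k$ and $h_{s,a}(z)=b^\pi(s,a)+\langle a,z\rangle/\sqrt k$. Here $\|W\|_{\mathrm{op}}\le L/4$ and $\|W\|_F\le L\sqrt q\le R$. Also $|\mathcal S|=32q+3\le35\rho$.

Lemma 4.4 gives an expected gap of at least $\frac{cL}{1-\gamma}\sqrt{q/(nN)}$. Since $n\le3\min\{N,\log T\}$ and $\rho\ge R^2/(2L^2)$, this is at least $c\,\varepsilon(N,\log T)$.

Finally, in either MDP an optimal policy selects $\mu_1$ in stage 1 and maximizes $\langle a,\xi\rangle$ in stage 2. Its stationary state distribution therefore does not depend on $\theta$. ∎

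**Proof of Theorem 4.2.** The condition on $T$ gives $(1-\gamma)\log T\ge8$. Hence $n\ge1$ and $n\ge\min\{N,(1-\gamma)\log T\}/16$.

Let $\pi^\circ$ use, at each time $t$, the table from Proposition 3.1 with parameter $n_t$. Since $n_t\ge n\gamma^t$ and $\sum_t\gamma^{t/2}\le2/(1-\gamma)$, equation (1) gives
$$\mathrm{Gap}(\pi^\circ)\le C\,\varepsilon\big(N,(1-\gamma)\log T\big).$$
The first $H$ tables of $\pi^\circ$ are feasible in Algorithm 1.

Next, $\sum_{t<H}n_t\le H+(\log T)/8$, so $B\le(2e|\mathcal A|)^HT^{1/4}$. By Proposition 3.2,
$$\mathbb E\sup|\hat J-J_H|\le C\bar r(2e|\mathcal A|)^HH^2\sqrt\Xi\;T^{-1/4}\le L/N.$$
The last step uses the condition on $T$ and $\log(\bar rN/L)\le H$. Every policy also satisfies $|J-J_H|\le\bar r\gamma^H\le L/N$.

Thus $\mathbb EJ(\hat\pi)\ge J(\pi^\circ)-4L/N$. The theorem follows because $L/N\le\varepsilon(N,x)$ for every $x>0$. ∎

*Remark.* Using one table at all times, with $n=\min\{N,\lfloor(\log T)/(8H)\rfloor\}$, gives a stationary policy. The same proof bounds its expected gap by $C\varepsilon(N,(\log T)/H)$. The limit as $T\to\infty$ is unchanged.

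## C Proofs in Section 5

**Proof of Corollary 5.1.** On the finite set of triples, $f_\beta$ is linear in $\beta$. As $p\to\infty$, the Gram matrix of its features converges in probability to that of the limiting kernel. This limit is positive definite when no two inputs are parallel (Du et al., 2019, Theorem 3.1). Their statement is for unit vectors, and rescaling the inputs preserves definiteness. Let $\lambda_0>0$ be its smallest eigenvalue.

We also have $\mathbb Ef_{\beta_0}(y)^2\le1$ for each input. Hence for $p\ge p_0$, with probability at least $0.99$, the Gram matrix is at least $\lambda_0I/2$ and the vector of initial outputs has norm at most $C$. On this event, minimum-norm interpolation represents every function bounded by 2 with $\|\beta-\beta_0\|\le C/\sqrt{\lambda_0}=:R_0$.

Apply Lemma 4.4 with $q=\kappa=1$ and $n$ as in the proof of Theorem 4.1. By (3), $Q^\pi=\mathbb E_{x\sim d}f$ for
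$$f(s,x,a)=b^\pi(s,a)+\gamma(1-\gamma)\langle a,\phi(x)\rangle,$$
and $|f|\le2$. The lower bound is $c/\sqrt{nN}$. ∎

**Proof of Corollary 5.2.** On unit vectors with inner product $\tau$, the kernel equals
$$\tau\Big(\frac14+\frac{\arcsin\tau}{2\pi}\Big)=\sum_jc_j\tau^j,\qquad0\le c_j\le C(1+j)^{-3/2}.$$
Let $\hat x$ and $\hat w$ be the unit vectors along $x$ and $(s,a)$. Then $\tau=\frac13\langle\hat x,\hat x'\rangle+\frac23\langle\hat w,\hat w'\rangle$. The kernel is therefore $\sum_{i,l}\alpha_{il}\langle\hat x,\hat x'\rangle^i\langle\hat w,\hat w'\rangle^l$, where
$$\alpha_{il}=c_{i+l}\binom{i+l}i\Big(\frac13\Big)^i\Big(\frac23\Big)^l\le\frac C{(1+i+l)^2}\le\frac C{(1+i)(1+l)}.$$
Hence $f=\sum_{i,l}\sqrt{\alpha_{il}}\,\langle\hat w^{\otimes l},\Theta_{il}\hat x^{\otimes i}\rangle$ for matrices with $\sum\|\Theta_{il}\|_F^2\le R_0^2$. By Cauchy–Schwarz, dropping the terms with $\max\{i,l\}>N^4$ changes $f$ by at most $R_0(\sum_{j>N^4}c_j)^{1/2}\le CR_0/N$.

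Let $Z=\sum_{i=0}^{N^4}(1+i)^{-1}\le C\log(2N)$. Define the unit vector $\phi(x)=\bigoplus_{i\le N^4}\hat x^{\otimes i}/\sqrt{Z(1+i)}$, and define $\psi(s,a)$ from $\hat w$ in the same way. The truncated function is $\langle\psi,W\phi\rangle$, where $W$ has blocks $Z\sqrt{(1+i)(1+l)\alpha_{il}}\,\Theta_{il}$. Thus $\|W\|_F\le CZR_0$.

Repeat the proof of Theorem 4.2 with $L=R=CZR_0$. The truncation adds at most $CR_0/N$ to the right side of (6), and hence at most $CR_0/((1-\gamma)N)$ to the gap. ∎

**Proof of Corollary 5.3.** Take $\phi(x)=e_x$ and $W=\Lambda\sqrt{|\mathcal S|}\,I$. Since $\Lambda\|d-d'\|_1\le\|Wd-Wd'\|$, the function $Q^*(s,\cdot,a)$ is a 1-Lipschitz function of $Wd$, and it extends to one on the whole space. Theorem 4.2 applies with $R=\Lambda|\mathcal S|$ and gives the upper bound.

For the lower bound, apply Lemma 4.4 with $n=N+2$, $q=\lfloor(|\mathcal S|-3)/32\rfloor$ and $\kappa=\Lambda/(1-\gamma)$. Since $|\langle a,\phi(x)\rangle|\le1$ in that construction, the functions in (3) are $\Lambda$-Lipschitz for the $\ell_1$ norm. For every $T$, the expected gap is at least $c\Lambda|\mathcal S|/((1-\gamma)N)$. ∎
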